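# CONVERGENCE AND DIVERGENCE OF THE LEAST-SQUARES PIXEL MODEL IN LIMITED-ANGLE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection algorithms for image reconstruction compute the least-squares solution of a pixel model. We study whether that solution tends to the true image, in $L^2$, as the $N\times N$ grid is refined. We consider planar limited-angle scans with exact data on a continuum of rays, in which each grid axis is either scanned or missed. The answer depends on the number $q$ of scanned axes, and not on the width of the missing angle. For $q=2,1,0$ the condition number has order $N^{3/2}/\log N$, $N^{3/2}$ and $N^{5/2}/\log N$. Convergence holds for all $H^s(\mathbb R^2)$ images supported in the square exactly when $s\ge1$, or $s\ge2$ if $q=0$. For parallel scans with $q\le1$ it fails for every ellipse phantom, and if $q=0$ the reconstructions are unbounded. For an image with edges, given a random position, orientation and size, the mean square error tends to zero if and only if $q=2$. A vanishing Tikhonov parameter restores convergence for all $L^2$ images if and only if it is at least of order $1/N$.

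2020 *Mathematics Subject Classification.* Primary: 65R32; Secondary: 44A12, 65F20, 65J20.

*Key words and phrases.* Least-squares problems, oblique projections, limited-angle tomography, pixel model, regularization by discretization.

## 1. Introduction

In the algebraic approach to tomography, the image is replaced by a vector $x$ of pixel values and each measured ray gives one equation of a system $Ax=b$. The true image is not made of pixels, so the system is generally inconsistent even without noise. One therefore solves

$$\min_x\|Ax-b\|_{D_m}^2,\tag{1}$$

where the diagonal matrix $D_m$ weights the $m$ rays.

Scolnik, Echebest and Guardarucci [17] proved that their incomplete oblique projections algorithm (EIOP), started at zero, converges to the minimal norm solution of (1). Following Popa and Zdunek [15], they applied it to geotomography, where the rays cover a limited range of angles. They closed by noting that the discretized model can keep this solution away from the true image, and proposed to penalize it. This leaves two questions. Does the solution of (1) approach the true image when the data are perfect and the pixels shrink? If not, how much penalization is needed?

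For complete data the first answer is yes, by Natterer's theory of projection methods [12, 13]. For general ill-posed equations, Seidman [18] showed that least-squares approximations can diverge, and abstract convergence criteria are given in [4, 9]. The argument for complete data does not extend to limited angles, where the singular values decay exponentially [3, 10] and some edges are invisible [16]. Convergence of discretized forward operators is proved in [2, 8], but this does not control their pseudoinverses. Singular values of limited-angle pixel matrices are computed in [5], and aliasing artifacts of pixel models are studied experimentally in [19]. We know of no earlier theorem that decides the first question for limited angles.

Our results are governed by the number $q$ of grid axes that occur among the ray directions. Under the assumptions of Definition 2.1, they are as follows.

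| | $q=2$ | $q=1$ | $q=0$ |
|---|---|---|---|
| Order of the condition number | $N^{3/2}/\log N$ | $N^{3/2}$ | $N^{5/2}/\log N$ |
| Convergence for all $f\in H^s$ | iff $s\ge1$ | iff $s\ge1$ | iff $s\ge2$ |
| Mean square error, randomly placed image with edges | $\asymp1/\log N$ | $\gtrsim1$ | $\asymp N/\log N$ |
| Each ellipse phantom, parallel scan | not decided here | no convergence | unbounded |

The case $q=1$ includes cross-hole surveys whose boreholes extend beyond the imaged square. It also includes parallel scans with an arbitrarily thin missing wedge around a grid axis. For the second question, we find the exact order of the Tikhonov parameter, and of the iteration count, that gives convergence for all $L^2$ images.

The mechanism is simple. A smooth image can be almost invisible to the scan, but its pixel version has steps and corners, which are visible. This makes the condition number polynomial. However, the least-squares fit cannot distinguish these steps from fine detail in the true image. It explains such detail by adding a much larger image that is almost invisible.

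The main tools are classical: Fourier analysis of shift-invariant spaces [1], the cutoff functions of Ehrenpreis (see [7]), Herz's asymptotic formula [6], and Porod's law for the spectrum of an image with edges.

Section 2 describes the model. The results are stated in Section 3 and proved in Section 4. Section 5 applies them to particular scans and to finite systems, and gives the conclusions.

## 2. The pixel model

Let $\Omega=(0,1)^2$, $h=1/N$ and $L=\log N$. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The space $H^s$, with norm $\|\cdot\|_s$, consists of the functions of $H^s(\mathbb R^2)$ supported in $\overline\Omega$.

The symbols $\lesssim,\gtrsim,\asymp$ denote inequalities for large $N$ with constants independent of $N$. Complex test functions may be used, since the operators whose norms we estimate are real.

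For $\omega\in S^1$, let $Ru(\omega,t)$ be the integral of $u$ over the line $x\cdot\omega=t$. A measurable weight $\mu\ge0$ plays the role of $D_m$:

$$\langle u,v\rangle_\mu=\int_{S^1}\!\int_{\mathbb R}Ru\;\overline{Rv}\;\mu(\omega,t)\,dt\,d\omega .$$

**Definition 2.1.** The weight $\mu$ is a *limited-angle scan* if there are symmetric sets $\emptyset\ne\Gamma_0\subset\Gamma_1\subsetneq S^1$, each a finite union of closed arcs of positive length, with the following properties on the lines that meet $\Omega$.

(i) $c\,1_{\Gamma_0}(\omega)\le\mu(\omega,t)\le C\,1_{\Gamma_1}(\omega)$ for some $c,C>0$.

(ii) Each coordinate vector $\mathbf e_i$ is either in $\Gamma_0$ (*scanned*) or outside $\Gamma_1$ (*missed*).

(iii) If $\mathbf e_i$ is scanned, the functions $\mu(\omega,\cdot)$ are uniformly Lipschitz for $\omega$ near $\pm\mathbf e_i$.

The number of scanned axes is denoted by $q$. The scan is *parallel* if $\mu=1_\Gamma(\omega)$, where $\Gamma=\Gamma_0=\Gamma_1$.

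For parallel scans, (i)–(iii) are automatic. When $q=1$ we assume, by symmetry, that $\mathbf e_2$ is scanned. Thus horizontal rays are measured and vertical rays are not.

Let $\mathcal C_i$ be the cone generated by $\Gamma_i$, and put $[u]_i^2=\int_{\mathcal C_i}|\hat u(\xi)|^2|\xi|^{-1}d\xi$. The projection-slice theorem gives

$$[u]_0\lesssim\|u\|_\mu\lesssim[u]_1\lesssim\|u\|,\qquad u\in L^2(\Omega).\tag{2}$$

Since $\hat u$ is analytic, $\|\cdot\|_\mu$ is a norm.

Let $V_N\subset L^2(\Omega)$ be the space of functions constant on each pixel of side $h$. Let $\Pi$ denote averaging over the pixels of this grid, continued to the whole plane. The least-squares reconstruction of $f$ from exact data is

$$Q_Nf=\arg\min_{v\in V_N}\|v-f\|_\mu .$$

Thus $Q_N$ is an oblique projector onto $V_N$. Let $A_N:V_N\to L^2(\mu)$ be the restriction of $R$, with singular values $\sigma_1\le\dots\le\sigma_{N^2}$. Then $Q_N=A_N^\dagger R$, and

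$$\|Q_Nf\|\le\|f\|_\mu/\sigma_1.\tag{3}$$

## 3. Limited-angle case

Throughout, $\mu$ is a fixed limited-angle scan. We set

$$(\Lambda_N,s_*)=\begin{cases}(N/L,\ 1),&q=2,\\ (N,\ 1),&q=1,\\ (N^2/L,\ 2),&q=0.\end{cases}$$

### 3.1. Conditioning and smooth images

**Theorem 3.1.** *We have $\sigma_1\asymp N^{-1/2}/\Lambda_N$. The condition number of $A_N$ has order $N^{1/2}\Lambda_N$.*

**Theorem 3.2.** *For $0\le s\le s_*$,*

$$\sup_{\|f\|_s\le1}\|Q_Nf-f\|\asymp\Lambda_NN^{-s}.\tag{4}$$

*If $f\in H^{s_*}$, then $Q_Nf\to f$ in $L^2$. If $0\le s<s_*$, then $\sup_N\|Q_Nf\|=\infty$ for all $f$ in a dense $G_\delta$ subset of $H^s$.*

### 3.2. Images with edges

The failure of convergence also occurs for standard test images.

**Definition 3.3.** A *phantom* is a nonempty finite sum $f=\sum_jc_j1_{E_j}$ with real $c_j\ne0$. The sets $E_j\subset\Omega$ are compact and convex, their boundaries are smooth with positive curvature, and any two boundaries have finitely many common points.

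Every nonzero combination of ellipses inside $\Omega$ is a phantom. Examples are a disc and the Shepp–Logan image.

**Theorem 3.4.** *Let the scan be parallel and let $f$ be a phantom.*

(i) *If $q\le1$, then $\liminf_N\|Q_Nf-f\|>0$.*

(ii) *If $q=0$, then $\limsup_N\,N^{-1/2}L\,\|Q_Nf\|>0$.*

For general scans and general edges we average over the placement of the image.

**Definition 3.5.** Let $F$ be a real $L^2$ function supported in $\{|x|\le1/8\}$. It *has edges* if the limit

$$\ell=\lim_{t\downarrow0}\frac1t\int_{S^1}\|F(\cdot+t\omega)-F\|^2d\omega\tag{5}$$

exists and $0<\ell<\infty$. Its *random placement* is $f(x)=F(O(x-z)/a)$. Here the rotation $O$, the centre $z\in[1/4,3/4]^2$ and the size $a\in[1/2,1]$ are independent and uniformly distributed.

For a piecewise smooth image, $\ell$ is four times the integral of the squared jump along the edges. Corners and junctions are allowed.

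**Theorem 3.6.** *Let $f$ be the random placement of an image that has edges. Then*

$$\mathbb E\|Q_Nf-f\|^2\ \begin{cases}\asymp1/L,&q=2,\\ \gtrsim1,&q=1,\\ \asymp N/L,&q=0.\end{cases}$$

### 3.3. Penalization and early stopping

We consider two regularized reconstructions $T_Nf$. The first minimizes $\|v-f\|_\mu^2+\alpha_N\|v\|^2$ over $V_N$. The second is the iterate $x^{k_N}$ of

$$x^0=0,\qquad x^{k+1}=\arg\min_{v\in V_N}\big(\|v-x^k\|^2+\|v-f\|_\mu^2\big).$$

This is the basic alternating scheme of [17], with exact projections and the present norms. For it we put $\alpha_N=1/k_N$.

**Theorem 3.7.** *Let $0<\alpha_N\to0$. For either method, $T_Nf\to f$ for every $f\in L^2(\Omega)$ if and only if $\liminf_NN\alpha_N>0$.*

**Remark 1.** Sufficiency in Theorem 3.7 is an instance of a known principle [14]. The new assertion is necessity, which fails for complete data.

## 4. Proofs

Put $\phi(t)=(1-e^{-it})/(it)$, $\Phi(\theta)=\phi(\theta_1)\phi(\theta_2)$ and $B=[-\pi N,\pi N]^2$. If $v\in V_N$ has the value $v_j$ on the pixel $hj+[0,h)^2$, then

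$$\hat v(\xi)=\Phi(h\xi)P_v(\xi),\qquad P_v(\xi)=h^2\sum_jv_je^{-ihj\cdot\xi},\qquad\int_B|P_v|^2=4\pi^2\|v\|^2.\tag{6}$$

The function $P_v$ is $2\pi N$-periodic in each variable and $|P_v|\le\|v\|$. On $B$ we have $|P_v|\asymp|\hat v|$.

### 4.1. Lower bounds for pixel images

Let $\Delta_iv(x)=v(x+h\mathbf e_i)-v(x)$.

**Lemma 4.1.** *For $v\in V_N$ we have $\|v\|_\mu^2\gtrsim h\|\Delta_1\Delta_2v\|^2$. If $\mathbf e_i$ is scanned, then also $\|v\|_\mu^2\gtrsim h\|\Delta_iv\|^2$.*

*Proof.* By periodicity, $[v]_0^2=h\int_B\mathsf m(h\xi)|P_v|^2d\xi$, where

$$\mathsf m(\theta)=\sum_{k\in\mathbb Z^2:\ \theta+2\pi k\in\mathcal C_0}\frac{|\Phi(\theta+2\pi k)|^2}{|\theta+2\pi k|}.$$

For $|t|\le\pi$ we have $|\phi(t)|\asymp1$, and $|\phi(t+2\pi l)|\asymp|t|/|l|$ for integers $l\ne0$. Some cell $2\pi k+[-\pi,\pi]^2$ lies in $\mathcal C_0$. Hence $\mathsf m(\theta)\gtrsim\theta_1^2\theta_2^2$ on $[-\pi,\pi]^2$.

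Suppose that $\mathbf e_i\in\Gamma_0$, and fix a large integer $l$. For each $\theta\in[-\pi,\pi]^2$, at least one of the points $\theta\pm2\pi l\mathbf e_i$ lies in $\mathcal C_0$, even if $\mathbf e_i$ is the endpoint of an arc. Hence $\mathsf m(\theta)\gtrsim\theta_i^2$.

Finally, $\Delta_i$ multiplies $P_v$ by $e^{ih\xi_i}-1$, whose modulus is $\asymp h|\xi_i|$ on $B$. □

The next lemma is a standard estimate for analytic continuation.

**Lemma 4.2.** *There is a constant $C$ such that, for $u\in L^2(\Omega)$ and $\rho\ge1$,*

$$\max_{|\xi|\le\rho}|\hat u(\xi)|\le Ce^{C\rho}\|u\|_\mu+Ce^{-\rho}\|u\|.$$

*Proof.* Let $\|u\|=1$, and let $p$ be the Taylor polynomial of $\hat u$ at $0$ of degree $n-1$. On $|\xi|\le\rho$,

$$|\hat u-p|\le(\sqrt2\rho)^n/n!\le(4\rho/n)^n.$$

Fix a square $D\subset\mathcal C_0\cap\{|\xi|\le1\}$. Expansion in Legendre polynomials shows that $\max_{|\xi|\le\rho}|p|$ is at most $C_0^n$ times the root mean square of $p$ on $\rho D$, where $C_0\ge1$ depends only on $D$. By (2), the root mean square of $\hat u$ on $\rho D$ is $O(\|u\|_\mu)$. Thus $|\hat u|\lesssim C_0^n\|u\|_\mu+(4C_0\rho/n)^n$ on $|\xi|\le\rho$. Take $n=\lceil4eC_0\rho\rceil$. □

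**Lemma 4.3.** (i) $\sigma_1\gtrsim h^{1/2}/\Lambda_N$.

(ii) *If $q=2$, then $\sigma_j^2\gtrsim h^3\max(j,L^2)$.*

(iii) *If $q=0$, then $\sum_j\sigma_j^{-2}\lesssim N^5/L$.*

*Proof.* Telescoping gives $\|u\|\le N\|\Delta_iu\|$ when $u$ is supported in the strip $0\le x_i\le1$. With Lemma 4.1 this yields

$$\|v\|_\mu^2\gtrsim h^{2s_*+1}\int_BW|P_v|^2,\qquad v\in V_N.\tag{7}$$

Here $W$ is $1+|\xi|^2$, $1+\xi_2^2$ or $(1+\xi_1^2)(1+\xi_2^2)$, for $q=2,1,0$ respectively. In particular, $\|v\|\lesssim N^{s_*+1/2}\|v\|_\mu$.

Apply Lemma 4.2 with $\rho=c_0L$, where $c_0=\min(1/2,1/C)$. It gives $|P_v|\lesssim N^{s_*+1/2-c_0}\|v\|_\mu$ on $|\xi|\le c_0L$. Therefore (7) remains true with

$$\widetilde W=W+N^{c_0}1_{\{|\xi|\le c_0L\}}$$

in place of $W$. We have $\widetilde W\ge1$, and $\widetilde W\gtrsim L^2$ if $q\ne1$. This proves (i).

The form $\|\Delta_1v\|^2+\|\Delta_2v\|^2$ is that of the five-point Dirichlet Laplacian, whose $j$-th eigenvalue is $\gtrsim h^2j$. Lemma 4.1, the min-max principle and (i) give (ii).

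For (iii), let $u_j$ be orthonormal right singular vectors of $A_N$. By (6), (7) and Cauchy–Schwarz,

$$\sigma_j^{-2}\lesssim N^5\int_B\widetilde W^{-1}|P_{u_j}|^2.$$

The sum $\sum_j|P_{u_j}(\xi)|^2$ is the same for every orthonormal basis, and the pixel basis shows that it equals $1$. Finally, $\int_B\widetilde W^{-1}\lesssim L^{-1}+L^2N^{-c_0}$. □

### 4.2. Approximation by pixels

The spaces $H^s$, $0\le s\le2$, interpolate between $L^2(\Omega)$ and $H_0^2(\Omega)$ [11, Appendix B]. Let $b_j$ be the orthonormal eigenfunctions of the clamped plate on $\Omega$. Their eigenvalues have order $j^2$, so

$$\|f\|_s^2\asymp\sum_jj^s|\langle f,b_j\rangle|^2,\qquad0\le s\le2.\tag{8}$$

Let $g\in L^2(\mathbb R^2)$. The function $u=g-\Pi g$ has mean zero on each pixel. Poincaré's inequality and duality give $\||\xi|^{-1}\hat u\|\lesssim h\|u\|$. By Cauchy–Schwarz,

$$[g-\Pi g]_1\lesssim h^{1/2}\|g-\Pi g\|.\tag{9}$$

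We also use the splitting $f=f_0+f_1$, where $\hat f_0=1_B\hat f$. For $\xi\in B$ and $\eta=\xi+2\pi Nk$, Poisson summation gives

$$\widehat{\Pi f_0}(\eta)=\Phi(h\eta)\overline{\Phi(h\xi)}\hat f(\xi),\qquad|\widehat{\Pi f_0}(\eta)|\le\frac{|\xi_1\xi_2|}{|\eta_1\eta_2|}|\hat f(\xi)|.\tag{10}$$

**Lemma 4.4.** *There is a linear map $J:L^2(\Omega)\to V_N$ such that, for $0\le s\le s_*$,*

$$\|f-Jf\|_\mu\lesssim h^{s+1/2}\|f\|_s,\qquad\|Jf-\Pi f\|\lesssim h^s\|f\|_s.$$

*Proof.* If $q\ge1$, take $J=\Pi$ and use (9).

Let $q=0$. For $f\in H^2$, put $Ef=f-\Pi f+\frac{h^2}{12}\nabla^2f$. We claim that $[Ef]_1\lesssim h^{5/2}\|f\|_2$. For the part $Ef_1$, this follows from (9) and from $|\xi|\ge\pi N$ outside $B$.

Since $|\Phi(\theta)|^2=1-|\theta|^2/12+O(|\theta|^4)$, we have $|\widehat{Ef_0}|\lesssim h^4|\xi|^4|\hat f|$ on $B$. This contributes $O(h^5\|f\|_2^2)$ to $[Ef_0]_1^2$. Both axes are missed, so $|\eta_1\eta_2|\gtrsim|\eta|^2$ on $\mathcal C_1$. By (10), the cell $B+2\pi Nk$ with $k\ne0$ contributes $O((N|k|)^{-5}\|f\|_2^2)$. Summing proves the claim.

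Applying (9) also to $g=\nabla^2f$, we obtain

$$\big\|f-\Pi f+\tfrac{h^2}{12}\Pi\nabla^2f\big\|_\mu\lesssim h^{5/2}\|f\|_2.$$

For general $f$, let $f^\flat=\sum_{j\le N^2}\langle f,b_j\rangle b_j$ and $Jf=\Pi f-\frac{h^2}{12}\Pi\nabla^2f^\flat$. By (8), $\|f^\flat\|_2\lesssim h^{s-2}\|f\|_s$ and $\|f-f^\flat\|\lesssim h^s\|f\|_s$. Apply the last display to $f^\flat$, and (9) to $f-f^\flat$. □

### 4.3. Almost invisible pixel images

Fix a real nonzero $\chi_0\in C_c^\infty(\Omega)$, and $\epsilon>0$ smaller than half the distance from its support to $\partial\Omega$. Let $n=\lceil10L\rceil$. Define $\chi$ by convolving $\chi_0$ with $n$ copies of the uniform probability density on $[-\epsilon/n,\epsilon/n]^2$.

This multiplies $\hat\chi_0$ by $\prod_i\big(\sin(\epsilon\xi_i/n)/(\epsilon\xi_i/n)\big)^n$. Hence $|\hat\chi|\le|\hat\chi_0|$, $\hat\chi\to\hat\chi_0$ pointwise, and

$$|\hat\chi(\xi)|\le N^{-10}|\hat\chi_0(\xi)|\qquad\text{for }|\xi|\ge4n/\epsilon.\tag{11}$$

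For $|\zeta|\le\pi N$, let $w=w^\zeta\in V_N$ take on each pixel the value of $\chi(x)e^{i\zeta\cdot x}$ at its lower left corner. Then $\|w\|\to\|\chi_0\|$. Poisson summation gives

$$\hat w=\sum_{k\in\mathbb Z^2}\hat w_k,\qquad\hat w_k(\eta)=\Phi(h\eta)\hat\chi(\eta-\zeta_k),\qquad\zeta_k=\zeta+2\pi Nk.\tag{12}$$

The function $w_k$ is the convolution of $\chi e^{i\zeta_k\cdot x}$ with $h^{-2}1_{[0,h]^2}$. It lies in $C_c^\infty(\Omega)$ for large $N$. Note that $|\zeta_k|\ge\pi N|k|$.

We use three regimes, in which $K$ is a sufficiently large constant. Each specifies a set of *active* indices $k$ and a small number $\delta$.

- **(a)** $q=2$. The point $\zeta$ lies in a fixed closed sector, with nonempty interior, that meets $\mathcal C_1$ only at $0$, and $KL\le|\zeta|\le2KL$. The active indices are $k\ne0$, and $\delta=h|\zeta|$.
- **(b)** $q\le1$. Here $\zeta=2\pi Nt\,\mathbf e_1$, with $t$ in a fixed compact interval $I\subset(-1/2,1/2)\setminus\{0\}$ of positive length. The active indices have $k_2\ne0$, and $\delta=h$.
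- **(c)** $q=0$. Here $\zeta=\lambda\mathbf e_1$, with $KL\le\lambda\le2KL$. The active indices have $k_1k_2\ne0$, and $\delta=h^2\lambda$.

Put $\kappa_k=\prod_{i:\,k_i\ne0}|k_i|^{-1}$. Then $\sum_{k\ne0}\kappa_k|k|^{-1/2}<\infty$.

**Lemma 4.5.** *In each regime the following hold, uniformly in $\zeta$.*

(i) *For inactive $k$, $|\hat w_k(\eta)|\le N^{-10}|\hat\chi_0(\eta-\zeta_k)|$ on $\mathcal C_1$. The sum of $[w_k]_1$ over these $k$ is $O(N^{-10})$.*

(ii) *For active $k$ and $0\le s\le2$,*

$$|\Phi(h\zeta_k+h\xi)|\lesssim\delta\kappa_k\langle\xi\rangle^2,\qquad[w_k]_1\lesssim\frac{\delta\kappa_k}{(N|k|)^{1/2}},\qquad\|w_k\|_s\lesssim\delta(N|k|)^s.$$

*Proof.* An inactive index is zero or a multiple of a missed axis. In all cases $\operatorname{dist}(\zeta_k,\mathcal C_1)\ge c|\zeta_k|$ for large $N$, with $c>0$ independent of $K$. If $K$ is large, this distance exceeds $4n/\epsilon$. Now (i) follows from (11) and the rapid decay of $\hat\chi_0$.

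For every real $t$ and integer $l\ne0$ we have $|\phi(t+2\pi l)|\le|t|/|l|$. Indeed, $|t+2\pi l|\ge\pi|l|$ if $|t|\le\pi|l|$, and otherwise we use $|\phi|\le1$. Therefore

$$|\Phi(h\zeta_k+h\xi)|\le\kappa_k\prod_{i:\,k_i\ne0}h\,|(\zeta+\xi)\cdot\mathbf e_i|.$$

This gives the first bound of (ii) in each regime. The other two follow from (12) and the estimate $\int\langle\xi\rangle^{-4}|\zeta_k+\xi|^{-1}d\xi\lesssim|\zeta_k|^{-1}$. □

### 4.4. Proofs of Theorems 3.1 and 3.2

Normalize $\|\chi_0\|=1$. For $q=2,1,0$ use regime (a), (b), (c) respectively, so that $\delta\asymp1/\Lambda_N$.

*Proof of Theorem 3.1.* Summing the bounds of Lemma 4.5 gives $\|w\|_\mu\lesssim h^{1/2}/\Lambda_N$, while $\|w\|\to1$. This matches Lemma 4.3(i). The largest singular value has order one, by (2) and because $1_\Omega\in V_N$. □

*Proof of Theorem 3.2.* We have

$$Q_Nf-f=Q_N(f-Jf)+(Jf-\Pi f)+(\Pi f-f).\tag{13}$$

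The upper bound in (4) follows from (3), Theorem 3.1, Lemma 4.4 and $\|f-\Pi f\|\lesssim h^{\min(s,1)}\|f\|_s$.

For the lower bound, let $\psi^\zeta$ be the sum of the $w_k$ over the active $k$ with $|k|\le M$. By Lemmas 4.3 and 4.5 we can fix $M$ so that $\|w-\psi^\zeta\|_\mu\le\sigma_1/4$ for large $N$. Since $Q_Nw=w$, (3) gives $\|Q_N\psi^\zeta-w\|\le1/4$. Also $\|\psi^\zeta\|\to0$. Hence

$$\|Q_N\psi^\zeta-\psi^\zeta\|\ge\tfrac12,\qquad\|\psi^\zeta\|_s\lesssim N^s/\Lambda_N.\tag{14}$$

This proves (4). The assertion for $s<s_*$ follows from the Banach–Steinhaus theorem. If $q\ne1$, (4) gives convergence on $H^{s_*}$ at the rate $1/L$.

It remains to prove convergence on $H^1$ when $q=1$. By (4) and density, we may assume $f\in C_c^\infty(\Omega)$. Put $g=f-\Pi f$ and $e=Q_Ng=Q_Nf-\Pi f$. Then $\|e\|_\mu\le\|g\|_\mu\lesssim h^{3/2}$ and $\|e\|\lesssim1$. Since $\|e\|_\mu^2=\langle g,e\rangle_\mu$ and $\sigma_1^2\asymp h^3$, it suffices to show that $\langle g,e\rangle_\mu=o(h^3)$.

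Let $U_r$ be the union of the discs of radius $r$ centred at $2\pi Nl\,\mathbf e_2$, for integers $1\le|l|\le r$. By Lemma 4.2, $\hat e\to0$ uniformly on bounded sets. By (6),

$$|\hat e(\xi+2\pi Nl\,\mathbf e_2)|=|\hat e(\xi)|\,|\xi_2|/|\xi_2+2\pi Nl|.$$

Thus, for each fixed $r$,

$$\int_{U_r}|\hat e|^2|\eta|^{-1}d\eta=o(h^3).\tag{15}$$

On the other hand, for every $\varepsilon>0$ there is an $r$ such that

$$\int_{\mathcal C_1\setminus U_r}|\hat g|^2|\eta|^{-1}d\eta\le\varepsilon^2h^3\qquad\text{for large }N.\tag{16}$$

To see this, replace $f$ by $f_0$, which has negligible effect by (9). Then use (10), and $|\eta_2|\gtrsim|\eta|$ on $\mathcal C_1$. The cell $B$ contributes $O(h^4)$, and the cells with $k_1\ne0$ contribute $O(h^5)$ in total. On the cell $k=(0,l)$ the integrand is $O(h^3|l|^{-3}|\xi_2\hat f(\xi)|^2)$. This proves (16).

For $\omega\in\Gamma_1$, let $y(\omega,\cdot)$ have Fourier transform $\tau\mapsto(1_{U_r}\hat g)(\tau\omega)$. In $L^2(\Gamma_1\times\mathbb R)$ we have $\|y\|\lesssim h^{3/2}$ and $\|Rg-y\|\lesssim\varepsilon h^{3/2}$. Moreover, $y$ vanishes unless $\omega$ is near $\pm\mathbf e_2$.

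For these $\omega$, extend $\mu(\omega,\cdot)$ from the lines meeting $\Omega$ to a bounded Lipschitz function on $\mathbb R$, using Definition 2.1(iii). By convolution, approximate it uniformly within $\varepsilon$ by a function $\mu'$ with spectrum in a fixed interval $[-r',r']$. The slices of $\mu'y$ have spectrum in $U_{r+r'}$, so (15) gives $\iint\mu'y\,\overline{Re}=o(h^3)$. Therefore $|\langle g,e\rangle_\mu|\le C\varepsilon h^3+o(h^3)$, and $\varepsilon$ is arbitrary. □

### 4.5. Proof of Theorem 3.4

*Proof.* Write $\mathcal C=\mathcal C_0=\mathcal C_1$, so that $\langle u,v\rangle_\mu=\pi^{-1}\int_{\mathcal C}\hat u\,\overline{\hat v}\,|\eta|^{-1}d\eta$. Let $u=Q_Nf$. By (4), $\|u\|\lesssim N^2$. We estimate both sides of the normal equation

$$\langle u,w\rangle_\mu=\langle f,w\rangle_\mu,\tag{17}$$

using regime (b) for part (i) and regime (c) for part (ii).

*The left side.* Insert (6) and (12), and write $\eta=\zeta_k+\xi$ in the $k$-th term. By (11) and Lemma 4.5, the inactive indices and the region $|\xi|>\sqrt N$ contribute $O(N^{-10}\|u\|)$. In the remaining terms $P_u(\eta)=P_u(\zeta+\xi)$, $|\eta|^{-1}\lesssim h$ and $|\Phi(h\eta)|^2\lesssim\delta^2\kappa_k^2\langle\xi\rangle^4$. Hence

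$$|\langle u,w\rangle_\mu|\lesssim h\delta^2\int_{|\xi|\le\sqrt N}|P_u(\zeta+\xi)|\langle\xi\rangle^{-3}d\xi+N^{-8}.\tag{18}$$

*The right side.* Let $p_j(\eta)$ be the point of $\partial E_j$ with outer normal $\eta/|\eta|$, and let $\varrho_j$ be the radius of curvature. Herz's formula [6] states that, uniformly as $|\eta|\to\infty$,

$$\hat f(\eta)=|\eta|^{-3/2}\sum_{j,\pm}a_j(p)\,e^{\pm3\pi i/4}e^{-i\eta\cdot p}+o(|\eta|^{-3/2}),$$

where $p=p_j(\pm\eta)$ and $a_j=c_j\sqrt{2\pi\varrho_j}$. The support function $\eta\cdot p_j(\eta)$ is smooth away from $0$, is homogeneous of degree one, and has gradient $p_j(\eta)$. Consequently

$$(\eta+\xi)\cdot\big(p_j(\eta+\xi)-p_j(\eta)\big)=O(|\xi|^2/|\eta|),\qquad|\xi|\le|\eta|/2.\tag{19}$$

For fixed $\xi$ and fixed active $k$, it follows that $|\zeta_k|^{3/2}\hat f(\zeta_k+\xi)=Y_k(\xi)+o(1)$, where

$$Y_k(\xi)=\sum_{j,\pm}a_j(p)\,e^{\pm3\pi i/4}e^{-i(\zeta_k+\xi)\cdot p},\qquad p=p_j(\pm\zeta_k).$$

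Also $\Phi(h\zeta_k+h\xi)=\delta(\beta_k\xi_2+o(1))$, where

$$\beta_k=\frac{\phi(2\pi(t+k_1))}{2\pi k_2}\ \text{ in (b)},\qquad\beta_k=\frac1{4\pi^2k_1k_2}\ \text{ in (c)}.$$

We discard the inactive indices and the region $|\xi|>\sqrt N$ as before. After multiplication by $N^{5/2}/\delta$, the remaining integrands are $O(|k|^{-5/2}\langle\xi\rangle^2|\hat\chi_0(\xi)|)$. Dominated convergence gives, uniformly in $\zeta$,

$$\frac{\pi N^{5/2}}{\delta}\langle f,w\rangle_\mu=\sum_{k\text{ active}}X_k+o(1),\qquad X_k=\frac{\overline{\beta_k}}{|h\zeta_k|^{5/2}}\int_{\zeta_k+\xi\in\mathcal C}Y_k(\xi)\,\xi_2\,\overline{\hat\chi_0(\xi)}\,d\xi.\tag{20}$$

If $\operatorname{dist}(\zeta_k,\partial\mathcal C)\to\infty$, Fourier inversion yields

$$X_k=\frac{4\pi^2i\,\overline{\beta_k}\,1_{\mathcal C}(\zeta_k)}{|h\zeta_k|^{5/2}}\sum_{j,\pm}a_j(p)\,e^{\pm3\pi i/4}e^{-i\zeta_k\cdot p}\,\partial_2\chi_0(p)+o(1).\tag{21}$$

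We now take $\chi_0(x)=r\Theta((x-p^*)/r)$, where $\Theta\in C_c^\infty$ is fixed and $\partial_2\Theta=1$ near $0$. The point $p^*$ and the radius $r$ are chosen below. The integral $\int|\xi_2\hat\chi_0|$ does not depend on $r$. Therefore

$$|X_k|\le C|k|^{-5/2},\qquad\text{with }C\text{ independent of }r,\ \zeta\text{ and }N.\tag{22}$$

*Part (i).* Choose an irrational $\tau$ with $(\tau,1)$ interior to $\mathcal C$. We require that $p^*=p_1((\tau,1))$ lie on no other boundary $\partial E_j$. We also require that no vector $(\tau+k_1,k_2)$ with $k_2\ne0$ lie on $\partial\mathcal C$. These conditions exclude only countably many $\tau$.

Write $\tau=t_0+k_1^*$ with $k_1^*\in\mathbb Z$ and $|t_0|<1/2$, and put $k^*=(k_1^*,1)$. Since $\tau$ is irrational, $(t_0+k_1,k_2)$ is parallel to $(\tau,1)$ only for $k=k^*$. Thus, at $t=t_0$, exactly one term among all the sums (21) has $p=p^*$. Its modulus is a number $\gamma>0$ independent of $r$ and $N$.

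Use (22) to choose $M'\ge|k^*|$ with $\sum_{|k|>M'}|X_k|\le\gamma/4$. Next choose $r$, and then an interval $I$ around $t_0$, so small that for $t\in I$ and active $|k|\le M'$:

- the directions of the $\zeta_k$ stay away from $\partial\mathcal C$;
- the distinguished term has modulus at least $3\gamma/4$;
- all other points $p$ lie outside the support of $\chi_0$.

Then (20) gives $|\langle f,w\rangle_\mu|\gtrsim h^{7/2}$ for all $t\in I$. By (17), (18) and Cauchy–Schwarz,

$$h\lesssim\int_{|\xi|\le\sqrt N}|P_u(\lambda\mathbf e_1+\xi)|^2\langle\xi\rangle^{-3}d\xi,\qquad\lambda\in2\pi NI.$$

Integrate over $\lambda$. We obtain $\int_{\mathcal D_N}|P_u|^2\gtrsim1$, where $\mathcal D_N$ is the $\sqrt N$-neighbourhood of the segment $2\pi NI\,\mathbf e_1$. This set lies in $B$ for large $N$, so $\int_{\mathcal D_N}|\hat u|^2\gtrsim1$. Its distance from the origin tends to infinity, so $\int_{\mathcal D_N}|\hat f|^2\to0$. This proves (i).

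*Part (ii).* Choose a primitive vector $k^*\in\mathbb Z^2$, interior to $\mathcal C$, such that $p^*=p_1(k^*)$ lies on no other boundary. Its coordinates are nonzero because $q=0$.

For fixed active $k$, the direction of $\zeta_k$ tends to that of $k$. Also $\operatorname{dist}(\zeta_k,\partial\mathcal C)\to\infty$. This holds even when $k\in\partial\mathcal C$, because $\lambda\to\infty$ and $\mathbf e_1\notin\mathcal C$.

The points $p$ in (21) that tend to $p^*$ come from $k=lk^*$, one for each integer $l\ne0$. By (19), their terms with $|k|\le M'$ add up to

$$C'e^{-i\lambda\mathbf e_1\cdot p^*}\sum_{1\le l\le M'/|k^*|}l^{-9/2}\cos\big(2\pi lN\,k^*\!\cdot p^*-3\pi/4\big)+o(1),$$

where $C'\ne0$ is independent of $r$ and $M'$.

By Dirichlet's approximation theorem, $Nk^*\cdot p^*\to0$ modulo $1$ along a sequence $N\to\infty$. Along it every cosine tends to $-1/\sqrt2$. Choose $M'\ge|k^*|$ so that the tail in (22) is at most $|C'|/4$. Then choose $r$ so that the support of $\chi_0$ avoids the limits of the other points $p$ with $|k|\le M'$.

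Now (20) gives $|\langle f,w\rangle_\mu|\gtrsim\delta h^{5/2}$ along the sequence. By (17) and (18), $\delta h^{5/2}\lesssim h\delta^2\|u\|$. Hence $\|u\|\gtrsim h^{3/2}/\delta\asymp N^{1/2}/L$. □

**Remark 2.** The error found in part (i) has horizontal frequency of order $N$ and vertical frequency at most $\sqrt N$. It therefore takes the form of thin stripes parallel to the missing rays. They are produced by the *visible* edges of $f$.

### 4.6. Proof of Theorem 3.6

Let $S(\xi)=4\,\mathbb E|\hat f(\xi)|^2$, which is a bounded function. We need the following form of Porod's law.

**Lemma 4.6.** *As $|\xi|\to\infty$, $|\xi|^3S(\xi)$ tends to a positive finite limit.*

*Proof.* Let $\nu$ be smooth, radial and compactly supported away from $0$. Then $\nu(\eta)=\int\tilde\nu(y)(1-\cos y\cdot\eta)\,dy$ for a radial Schwartz function $\tilde\nu$. By Plancherel's theorem, (5) and dominated convergence,

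$$\rho\int\nu(\eta/\rho)|\hat F(\eta)|^2d\eta=2\pi^2\rho\int\tilde\nu(y)\|F(\cdot+y/\rho)-F\|^2dy\ \longrightarrow\ \pi\ell\int\tilde\nu(y)|y|\,dy$$

as $\rho\to\infty$. We have $|y|=c\int(1-\cos y\cdot\eta)|\eta|^{-3}d\eta$ with $c>0$. So the limit equals $c\pi\ell\int\nu(\eta)|\eta|^{-3}d\eta$.

Approximation from above and below extends this formula to $\nu(\eta)=|\eta|^31_{\{1/2\le|\eta|\le1\}}$. For that choice, $S(\xi)=\frac4{\pi|\xi|^2}\int\nu(\eta/|\xi|)|\hat F(\eta)|^2d\eta$. □

*Proof of Theorem 3.6.* Define the positive operator $\Sigma g=\mathbb E[\langle g,f\rangle f]$ on $L^2(\Omega)$. For every bounded operator $T$,

$$\mathbb E\|Tf\|^2=\|T\Sigma^{1/2}\|_{HS}^2,$$

where $HS$ denotes the Hilbert–Schmidt norm. Extending the integration over the centre $z$ to the whole plane gives

$$\langle\Sigma g,g\rangle\le(2\pi)^{-2}\int S|\hat g|^2.\tag{23}$$

If $g$ is supported in $[3/8,5/8]^2$, the extension adds nothing, and $\widehat{\Sigma g}=S\hat g$.

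*Upper bounds.* The left side of (23) is unchanged when $g$ is multiplied by a fixed cutoff in $C_c^\infty(\Omega)$ equal to $1$ on $[1/8,7/8]^2$. Since $S\lesssim\langle\xi\rangle^{-3}$, duality shows that $\Sigma^{1/2}:L^2(\Omega)\to H^{3/2}$ is bounded.

Consider the three terms of (13). The last has mean square

$$\lesssim\int\min(1,h^2|\xi|^2)S(\xi)\,d\xi\lesssim h.$$

So does the second, because $(J-\Pi)\Sigma^{1/2}$ has rank at most $N^2$ and norm $O(h^{3/2})$. The first has mean square $\|A_N^\dagger Z\|_{HS}^2$, where $Z=R(\mathrm{Id}-J)\Sigma^{1/2}$.

If $q=0$, Lemma 4.4 gives $\|Z\|\lesssim h^2$. By Lemma 4.3(iii), $\|A_N^\dagger Z\|_{HS}^2\lesssim N/L$.

If $q=2$, note from (8) that the embedding $H^{3/2}\subset H^1$ has singular values $O(j^{-1/4})$. By Lemma 4.4, those of $Z$ are $O(h^{3/2}j^{-1/4})$. Horn's inequality states that $\|XY\|_{HS}^2\le\sum_js_j(X)^2s_j(Y)^2$, with singular values in decreasing order. With Lemma 4.3(ii) it gives

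$$\|A_N^\dagger Z\|_{HS}^2\lesssim\sum_j\frac{j^{-1/2}}{\max(j,L^2)}\lesssim\frac1L.$$

*Lower bounds.* Let $T=\mathrm{Id}-Q_N$. Use the functions of Section 4.4, with $\chi_0$ and $\epsilon$ chosen so that all $w_k^\zeta$ are supported in $[3/8,5/8]^2$. Let $\mathcal Z$ be the set of admissible $\zeta\in\mathbb Z^2$. Its cardinality has order $L^2$, $N$, $L$ for $q=2,1,0$. Put

$$g^\zeta=\sum_{k\text{ active},\ |k|\le M}\frac{w_k^\zeta}{S(\zeta_k)}\quad(q\le1),\qquad g^\zeta=\frac{w_0^\zeta}{S(\zeta)}\quad(q=2).$$

For the indices that occur, Lemma 4.6 shows that $S(\zeta_k+\xi)/S(\zeta_k)$ is $O(\langle\xi\rangle^3)$. It tends to $1$ for fixed $\xi$, uniformly in $\zeta$.

If $q\le1$, it follows from Lemma 4.5(ii) that $\|\Sigma g^\zeta-\psi^\zeta\|=o(1/\Lambda_N)$. Since $\|T\|\lesssim\Lambda_N$, (14) gives $\|T\Sigma g^\zeta\|\ge1/3$.

If $q=2$, then $\|\Sigma g^\zeta\|\to1$, and $\|\Sigma g^\zeta\|_\mu\lesssim N^{-10}$ by Lemma 4.5(i). By (3) we again have $\|T\Sigma g^\zeta\|\ge1/3$.

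Define $Y:\ell^2(\mathcal Z)\to L^2(\Omega)$ by $Yc=\sum_\zeta c_\zeta\Sigma^{1/2}g^\zeta$. Put $\gamma_N=N^{3/2}/\Lambda_N$ if $q\le1$, and $\gamma_N=L^{3/2}$ if $q=2$. Each of the boundedly many terms of $S^{1/2}\hat g^\zeta$ is $O(\gamma_N\langle\eta-\zeta_k\rangle^{-3})$. The points $\zeta$ are distinct lattice points, so (23) and Cauchy–Schwarz give $\|Y\|\lesssim\gamma_N$. Therefore

$$\tfrac19\,\#\mathcal Z\le\|T\Sigma^{1/2}Y\|_{HS}^2\lesssim\gamma_N^2\,\mathbb E\|Tf\|^2.$$

The ratio $\#\mathcal Z/\gamma_N^2$ has order $1/L$, $1$, $N/L$ for $q=2,1,0$. □

### 4.7. Proof of Theorem 3.7

*Proof.* Let $G=A_N^*A_N$ and $\alpha=\alpha_N$. Both methods have the form $T_N=(\mathrm{Id}-r(G))Q_N$, with $r(\lambda)=\alpha/(\alpha+\lambda)$ or $r(\lambda)=(1+\lambda)^{-k_N}$. In both cases $0\le r\le1$, $r\le\alpha/\lambda$ and $1-r\le\lambda/\alpha$. Hence

$$\|A_Nr(G)\|\le\alpha^{1/2},\qquad\|T_Ng\|\le\min(\alpha^{-1/2},\sigma_1^{-1})\|g\|_\mu.\tag{24}$$

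Suppose that $\liminf N\alpha_N>0$. We have

$$T_Nf-\Pi f=T_N(f-\Pi f)-r(G)\Pi f.$$

By (9) and (24), the first term is $O(\|f-\Pi f\|)$, which tends to zero. If $f=R^*y$, the second term is $r(G)A_N^*y=O(\alpha^{1/2})$. Such $f$ are dense because $R$ is injective, and $\|r(G)\|\le1$. Thus $T_Nf\to f$ for every $f$.

Suppose now that $N\alpha_N\to0$ along a subsequence. Choose a unit vector $\omega_0\notin\Gamma_1$ with both coordinates nonzero, and a small $\varepsilon>0$. Take $w=w^\zeta$ with $\zeta=\varepsilon N\omega_0$ and $\|\chi_0\|=1$.

Both $w$ and $w_0$ are uniformly within $O(\varepsilon+h)$ of $\chi e^{i\zeta\cdot x}$. Hence $\|w-w_0\|\lesssim\varepsilon+h$. By (11), $\|w_0\|_\mu\lesssim N^{-10}$, so (24) gives $T_Nw_0\to0$.

The function $w'=\Delta_1^*\Delta_2^*w$ belongs to $V_N$. It equals $dw+O(h)$ for a constant $d\ne0$ independent of $N$. For $u\in V_N$, Lemma 4.1 and (24) give

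$$|\langle r(G)w',u\rangle|=|\langle w,\Delta_1\Delta_2r(G)u\rangle|\lesssim(N\alpha)^{1/2}\|u\|.$$

Therefore $r(G)w\to0$, and $\|T_N(w-w_0)\|\to1$ along the subsequence. It follows that $\sup_N\|T_N\|\ge c/\varepsilon$ for every small $\varepsilon$, with $c>0$ independent of $\varepsilon$. By the Banach–Steinhaus theorem, $T_Nf$ is unbounded for some $f\in L^2(\Omega)$. □

## 5. Image reconstruction problems

### 5.1. Examples of scans

*Cross-hole geotomography.* Let sources and receivers be uniformly distributed on $\{0\}\times[-d,1+d]$ and $\{1\}\times[-d,1+d]$, with $d>0$. Every line through $\Omega$ with absolute slope at most $d$ is measured, and no line with absolute slope above $1+2d$ is. On the measured lines, $\mu$ is a constant multiple of $|\omega_2|^{-3}$. This is a scan with $q=1$, so Theorems 3.1, 3.2, 3.6 and 3.7 apply.

*A missing wedge.* A parallel scan that omits only the rays at an angle less than $\vartheta$ from the vertical has $q=1$, for every $0<\vartheta<\pi/2$. By Theorem 3.4, the reconstructions of a disc do not converge, however small $\vartheta$ is. If $\vartheta\le\pi/4$ and the same wedge is centred on a diagonal of the grid, then $q=2$, and the mean square error in Theorem 3.6 tends to zero.

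### 5.2. Finite systems

Consider problems (1) with $m$ rays. The entries of $A$ are the lengths of the intersections of rays and pixels, and $b$ contains the exact line integrals of $f$. Suppose that the rays, weighted by $D_m$, converge weakly to $\mu\,dt\,d\omega$ on $S^1\times[-2,2]$ as $m\to\infty$. Let $x_{N,m}\in V_N$ be the minimal norm solution, which is the limit of EIOP started at zero [17].

**Corollary 5.1.** *Under the hypotheses of Theorem 3.4, there are numbers $m(N)$ such that its conclusions hold with $x_{N,m_N}$ in place of $Q_Nf$, whenever $m_N\ge m(N)$.*

*Proof.* Fix $N$. The functions $Rf$ and $Rv$, for $v\in V_N$, are bounded and almost everywhere continuous. So the normal equations of (1) converge to those defining $Q_Nf$, whose matrix is invertible. Choose $m(N)$ so that $\|x_{N,m}-Q_Nf\|\le1/N$ for $m\ge m(N)$. □

**Conclusions.** For the scans considered here, the pixel model is only polynomially ill-conditioned. Its exact least-squares solution can nevertheless stay away from the true image, even with perfect data and an image as simple as a disc. This is a property of the model, and it affects every algorithm that solves (1) to convergence. The orientation of the grid decides whether randomly placed images with edges are recovered in mean square. A Tikhonov parameter of order $1/N$, or stopping after a number of exact alternating steps of order $N$, gives convergence for all $L^2$ images. Neither order can be relaxed.

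Some cases are not settled here. For $q=1$ we have no matching upper bound in Theorem 3.6. For $q=2$ we have proved convergence for images with edges in mean square, but not for each placement. Finally, the results do not cover the exact setting of the test problems of [15, 17], which use only as many rays as pixels, nor cross-hole scans with $d=0$.
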